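# Near-Tight Space-Time Tradeoffs for Chromatic AVDs

Claude

*Autonomous unpublished manuscript*

## Abstract

In *approximate nearest-neighbor classification*, a query must receive the class of one of its ε-approximate nearest neighbors in a training set $P\subset\mathbb R^d$, where $d\ge2$ is fixed. The Chromatic AVD of Flores-Velazco and Mount locates the query in an axis-parallel cell and scans the $t=O(1/(\varepsilon\gamma)^{(d-1)/2})$ points stored there, for a parameter $2\le\gamma\le1/\varepsilon$. Its space bound is $O(k_\varepsilon\gamma^d\log\frac1\varepsilon)$, where $k_\varepsilon$ counts the ε-border points.

This paper determines the best worst-case factor that can replace $\gamma^d$ in any structure of this form, up to logarithmic factors in the space and a constant factor in $t$. It is $\sqrt\gamma$ when $\gamma\le\varepsilon^{-1/(d-1)}$, and for $d\ge3$ it grows to $1/\varepsilon^{d-2}$ at $\gamma=1/\varepsilon$. The lower bound needs only two classes, and allows cells to store points from outside $P$. We also treat structures with a single label per cell. For small ε and $n$ points, of which $k$ are exact border points, their worst-case size is $k/\varepsilon^{d-1}+n/\varepsilon^{(d-1)/2}$, up to a factor $O(\log\frac1\varepsilon)$.

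**Keywords and phrases** nearest-neighbor classification, approximate Voronoi diagrams, lower bounds, space-time tradeoffs

## 1 Introduction

The nearest-neighbor rule is one of the oldest methods of classification. Its input is a *training set* $P$ of $n$ distinct points, where each point $p$ has a *class* $l(p)$, and it gives a query the class of the closest training point. Fast implementations settle for an approximation. Given $0<\varepsilon\le\frac12$, a point $p\in P$ is an *ε-approximate nearest neighbor* (ε-ANN) of $q$ if $|q-p|\le(1+\varepsilon)\,\mathsf d(q,P)$, where $\mathsf d$ denotes Euclidean distance. A class is *valid* at $q$ if it contains an ε-ANN of $q$, and the task is to report a valid class.

A classifier has more freedom than a search structure. It can ignore boundaries between points of the same class, and the points that it stores need not be near neighbors of anything. In this paper we ask how much space this freedom can save in a quadtree-like structure. Throughout, the dimension $d\ge2$ is fixed and all constants depend only on $d$. There are at least two classes, and both $P$ and the queries lie in the cube $U=[0,1]^d$.

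### 1.1 Related Work

**Searching:** An *approximate Voronoi diagram* (AVD) divides space into cells, and stores in each cell a few points of $P$ that include an ε-ANN of every query in the cell [3, 13]. Arya, Malamatos and Mount [4] obtained space $O(n\gamma^{d-1}\log\frac1\varepsilon)$ with $O(1/(\varepsilon\gamma)^{(d-1)/2})$ points per cell. They also proved lower bounds that nearly match at the two extremes. Arya, da Fonseca and Mount [2] narrowed the gap in between, but did not close it. Using ellipsoids instead of boxes, they obtained space $O(nm)$ and query time $O(\log n+1/(m\varepsilon^{d/2}))$, for $\log\frac1\varepsilon\le m\le1/(\varepsilon^{d/2}\log\frac1\varepsilon)$ [1]. AVD tradeoffs are also known in doubling spaces [6].

**Classification:** The *decision boundary* $\mathcal B\subset\mathbb R^d$ consists of the points that have exact nearest neighbors in two classes. The nearest neighbors of the points of $\mathcal B$ form the set $K_0$ of *border points*. We write $k=|K_0|$. This set can be computed in output-sensitive time [8, 10].

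Flores-Velazco and Mount [11] call $p$ an *ε-border point* if $p$ and a point of another class are both ε-ANNs of some query. With $k_\varepsilon$ such points, their *Chromatic AVD* has query time $O(\log(k_\varepsilon\gamma)+1/(\varepsilon\gamma)^{(d-1)/2})$ and space $O(k_\varepsilon\gamma^d\log\frac1\varepsilon)$. They also argue informally that $k$ alone does not account for the complexity of the subdivision. They give no lower bound, and those of [3, 4] concern structures that must return a neighbor.

### 1.2 Contributions

We work in a model that includes the Chromatic AVD. A *box* is a product of $d$ intervals, with any aspect ratio. A **$t$-diagram** for $P$ is a finite family of *cells* with union $U$, such that:

- Every cell $w$ is a box or a difference of two boxes.
- Every cell $w$ stores a set $R_w$ of between $1$ and $t$ labeled points of $\mathbb R^d$, its *representatives*.
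- For every $q\in w$, the representative in $R_w$ nearest to $q$ has a class that is valid at $q$. Ties are broken by a fixed order.

The *space* of the diagram is $\sum_w|R_w|$. A cell with one representative is *resolved*.

The tradeoff is governed by the following function, whose last term is absent when $d=2$:
$$\Phi=\Phi(\varepsilon,t)=\max\Big\{1,\ \ \rho_{d-1}^{-1/2},\ \ \max_{1\le j\le d-2}\rho_j^{-(d-1-j)}\Big\},\qquad\text{where }\ \rho_j=\varepsilon\,t^{2/j}.$$
Multiplying $t$ by a constant changes Φ by at most a constant factor.

▶ **Theorem 1.** *There is a constant $C$ such that, for all $0<\varepsilon\le\frac12$ and all integers $t\ge1$ and $n\ge Ct$, some two-class training set of at most $n$ points requires space $\Omega(n\,\Phi)$ in every $t$-diagram.*

The matching upper bound holds for a parameter that never exceeds $k_\varepsilon$. Call $p\in P$ *critical* if it is an **exact** nearest neighbor of some $q\in U$ at which two classes are valid. Let $K$ be the set of critical points and $\kappa=|K|$. Then $\kappa\le k_\varepsilon\le n$.¹

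▶ **Theorem 2.** *For all $0<\varepsilon\le\frac12$ and $t\ge1$, every training set, with any number of classes, has an $O(t)$-diagram whose representatives belong to $P$, with:*
$$\textit{Query time: }O\Big(\log\frac\kappa\varepsilon+t\Big)\qquad\textit{Space: }O\Big(\kappa\,\Phi\,\log(2\Phi)\log\frac1\varepsilon\Big).$$

Taking $t=1/(\varepsilon\gamma)^{(d-1)/2}$ gives $\rho_{d-1}=1/\gamma$ and the query time of [11].

▶ **Corollary 3.** *Let $2\le\gamma\le1/\varepsilon$, and allow each cell a sufficiently large constant multiple of $t=1/(\varepsilon\gamma)^{(d-1)/2}$ representatives. The optimal worst-case space per ε-border point is $\Omega(\Phi)$ and $O(\Phi\log\gamma\log\frac1\varepsilon)$. In particular:*
$$\begin{aligned}
&\textit{If }\gamma\le\varepsilon^{-1/(d-1)}&&\longrightarrow\quad\Phi=\sqrt\gamma.\\
&\textit{If }d=3&&\longrightarrow\quad\Phi=\max\{\sqrt\gamma,\ \varepsilon\gamma^2\}.\\
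&\textit{If }\gamma=1/\varepsilon\textit{ and }d\ge3&&\longrightarrow\quad\Phi=1/\varepsilon^{d-2}.
\end{aligned}$$

A standard AVD is a diagram for every labeling of $P$. Conversely, Theorem 2 produces a standard AVD when each point has its own class. The two theorems therefore also close the gap left by [2, 4], to the same accuracy, and show that in this model two-class classification is essentially as costly as searching. For example, at $t=\varepsilon^{-(d-1)/4}$ the exponent of $1/\varepsilon$ in Φ is at most $\max\{\frac14,\,0.086(d-1)\}$. The space bound of [1] for the same query time has exponent $(d+1)/4$.

The constant factor in the number of representatives matters. Diagrams whose cells are all resolved obey a different bound, and for them the informal argument of [11] can be made precise.

▶ **Theorem 4.** *Every training set has a $1$-diagram of space*
$$O\Big(\Big(\frac k{\varepsilon^{d-1}}+\frac\kappa{\varepsilon^{(d-1)/2}}\Big)\log\frac1\varepsilon\Big).$$
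*Conversely, let ε be sufficiently small and $2\le k\le n$. Some two-class training set, with at most $n$ points and at most $k$ border points, requires space $\Omega(k/\varepsilon^{d-1}+n/\varepsilon^{(d-1)/2})$ in every $1$-diagram.*

Our lower bounds apply to diagrams, not to arbitrary data structures. Indeed, for logarithmic query time and $d\ge5$, the structure of [1] is smaller than Theorem 1 permits a diagram to be. We do not bound preprocessing time, and we do not decide whether $k$ can replace κ in the bound of Theorem 2.

¹ If the query in the definition of ε-border points ranges over all of $\mathbb R^d$, as it does in [11], then a sufficiently distant query shows that $k_\varepsilon=n$. The definition becomes selective when queries are confined to $U$. Our statements hold under both readings.

## 2 Preliminary Ideas and Intuition

**Preliminaries.** We write $B(x,r)$ for a closed ball. An *$a$-disc* is a closed $a$-dimensional ball within an $a$-flat. A set is *$r$-separated* if its pairwise distances are at least $r$. A *quadtree cube* $Q$ is obtained from $U$ by repeated bisection into $2^d$ closed cubes, and has center $c_Q$ and side $s_Q$. We use three tools.

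**Point location:** The subdivision induced by $N$ quadtree cubes can be searched in $O(\log N)$ time and $O(N)$ space, using a balanced box-decomposition tree (see [5] and [11, Section 2]).

**John's theorem [14]:** Every nonempty compact convex set in $\mathbb R^d$ contains an ellipsoid, possibly of lower dimension, whose dilation by a factor $d$ about its center contains the set.

**Spatial amortization:** The next lemma is a form of the charging argument of [4]. It is proved in Appendix A.

▶ **Lemma 5.** *Fix constants $c_1,c_2>0$ and a finite set $X$. For every quadtree cube $Q$, let $X_Q$ be a $(c_1\varepsilon s_Q)$-separated subset of $X\cap B(c_Q,c_2s_Q)$. Then $\sum_Q\max\{0,|X_Q|-1\}=O(|X|\log\frac1\varepsilon)$.*

**New Ideas and Intuitions.** For the lower bound, we arrange $t+1$ parallel red discs in a tight bundle that is tilted against the axes. Tilted bisectors, and points on a sphere around a tilted axis, go back to the lower bounds of [3, 4] (see also [2]). We add blue regions between the discs. Since each representative serves a convex region, no representative can then serve two discs, wherever it is placed. We also use a flat arrangement, which is the hardest one for small γ.

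For the upper bound, we consider the shape of a Voronoi cell near a cube of side $r$. If it is wide in many directions, it meets a low-dimensional grid skeleton, and sampling that skeleton handles all such Voronoi cells at once. This refines Dudley's sampling [7], using an inequality of the kind that underlies Federer's sets of positive reach [9]. The remaining points are stored individually. As in SplitReduce [2], a cube is split when its list is too long. The main step is to show that a Voronoi cell is narrow in only $O(\Phi)$ cubes of each size.

## 3 Lower-Bound Construction

The proof of Theorem 1 has two steps.

- *The Gadget step* (Section 3.1) builds a bundle from $O(t)$ training points.
- *The Replicate step* (Section 3.2) shows that a bundle is expensive, and places many copies of it.

Since $(1+\varepsilon)^2\le1+3\varepsilon$, we have the following test.

> **Gap test.** Suppose that the squared distance from $q$ to one of two classes is at most $H$, and that the squared distance to the other exceeds it by more than $3\varepsilon H$. Then only the first class is valid at $q$.

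### 3.1 The Gadget Step

For $1\le b\le d-1$, let $Z$ be the $b$-dimensional space of vectors $(f(1),\dots,f(d))$, where $f$ is a polynomial of degree less than $b$. The projection of $Z$ onto any $b$ coordinates is a bijection. Hence there is a constant $0<\alpha\le1$ such that $\max_{i\in I}|v_i|\ge\alpha|v|$ for all $v\in Z$ and all sets $I$ of $b$ coordinates. Let $A=4/\alpha^2$.

▶ **Lemma 6.** *Let a box contain points $x,x'$ with $x-x'\in Z$ and $|x-x'|\ge A\rho$. For every vector $u$ with $|u|\le\rho$, the box contains a point $\frac{x+x'}2+u+v$ with $v\in Z$ and $|v|\le|x-x'|$.*

**Proof.** Let $e=(x-x')/2$, and let $I$ index the $b$ smallest values of $|e_i|$. For $i\notin I$ we have $|e_i|\ge\alpha|e|\ge2\rho/\alpha$. Choose $v\in Z$ with $v_i=-u_i$ for $i\in I$. Then $|v|\le\rho/\alpha\le|x-x'|$. The vector $u+v$ vanishes on $I$ and has length at most $2\rho/\alpha$, so $|u_i+v_i|\le|e_i|$ for all $i$. Each coordinate of the stated point therefore lies between those of $x$ and $x'$. ◀

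Let $Y=Z^\perp$, and let $G\subset Y$ be a set of red and blue points. A point $y\in Y$ is *firmly red* if, with respect to $G$, only red is valid at $y+z$ for every $z\in Z$ with $|z|\le3$. *Firmly blue* points are defined likewise. We call $G$ a **$(b,\rho)$-gadget** if there is a set $W\subset Y$ of $t+1$ firmly red points, of diameter at most ρ, such that the segment between any two of them contains a firmly blue point.

▶ **Lemma 7.** *There are $(b,\rho)$-gadgets with $O(t)$ points and the following parameters:*

(i) *$b=1$ and $\rho=O(\rho_{d-1}^{1/2})$.*

(ii) *$b=d-1-j$ and $\rho=O(\rho_j)$, for each $1\le j\le d-2$ such that $\rho_j$ is below a suitable positive constant.*

**Proof.** (i) Here $\dim Y=d-1$. Let $\theta=\sqrt{20\varepsilon}$. In a ball of $Y$ of radius $O(\theta t^{1/(d-1)})$, choose a $4\theta$-separated set of $t+1$ red points, and let $W$ be this set. Among the points of the ball at distance at least $2\theta$ from $W$, choose a maximal θ-separated set and color it blue. By packing, it has $O(t)$ points.

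A point of $W$ is at distance $0$ from red and at least $2\theta$ from blue. On the segment from $u\in W$ to $u'\in W$, the point at distance $2\theta$ from $u$ is at distance at least $2\theta$ from red, and hence at most θ from blue. Adding $z$ increases all squared distances by $|z|^2\le9$. In both cases the gap test applies, because $3\theta^2>3\varepsilon(9+\theta^2)$.

(ii) Here $\dim Y=j+1$. Take a cap of angular radius $\pi/6$ on the unit sphere of $Y$. For a suitable $\theta=\Theta(t^{-1/j})$, it contains $t+1$ red points at pairwise angles at least $4\theta$. Choose $O(t)$ blue points in the cap as in (i), using angles as distances. Let $\rho=80\varepsilon/\theta^2=\Theta(\rho_j)$, which is at most $1$ by hypothesis. Let $W=\{\rho u:u\text{ is red}\}$. Its diameter is at most ρ.

For unit vectors $e,u\in Y$, $0\le\sigma\le1$, and $z\in Z$ with $|z|\le3$,
$$|\sigma e+z-u|^2=1+\sigma^2+|z|^2-2\sigma\cos\angle(e,u)\le13.$$
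The direction of a point of $W$ is at angle $0$ from red and at least $2\theta$ from blue. The segment from $\rho u$ to $\rho u'$ contains a point $\sigma e$ with $\angle(e,u)=2\theta$ and $\sigma\ge\rho/2$. This direction $e$ lies in the cap, at angle at least $2\theta$ from red, and hence at most θ from blue. In both cases the gap between squared distances is at least
$$\rho(\cos\theta-\cos2\theta)=2\rho\sin\tfrac{3\theta}2\sin\tfrac\theta2\ \ge\ \rho\theta^2/2\ =\ 40\varepsilon.$$
The gap test applies with $H=13$. ◀

### 3.2 The Replicate Step

**Proof of Theorem 1.** A difference of two boxes is a union of at most $2d$ boxes. At the cost of a constant factor, we may therefore assume that all cells are boxes. Since the problem is invariant under scaling, we let $U$ be a cube large enough for the construction.

Consider first one $(b,\rho)$-gadget. For $y\in W$, define the discs
$$F_y=y+\{z\in Z:|z|\le1\},\qquad F_y^+=y+\{z\in Z:|z|\le3\}.$$
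The queries of a cell $w$ that select a given representative form a convex set. If this set met two discs $F_y^+$ and $F_{y'}^+$, the representative would be red. But the set would also contain a point $y''+z$ with $y''$ firmly blue and $|z|\le3$, where red is invalid. Thus $w$ meets at most $|R_w|\le t$ of the discs $F_y^+$.

If $w\cap F_y$ had two points at distance at least $A\rho$, then Lemma 6, applied with $u=y'-y$ for each $y'\in W$, would show that $w$ meets all $t+1$ discs $F_{y'}^+$. So $w\cap F_y$ has diameter at most $A\rho$, and its $b$-dimensional volume is $O(\min\{1,\rho\}^b)$. The discs $F_y$ have total volume $\Omega(t)$ and must be covered. The cells that meet them therefore satisfy
$$\sum_w|R_w|=\Omega\big(t\max\{1,\rho^{-b}\}\big).$$

Now enclose the gadget $G$ and its discs $F_y^+$ in a cube. Place $\lfloor n/|G|\rfloor=\Omega(n/t)$ copies, translated by consecutive multiples of $(L,\dots,L)$. For large $L$, the other copies do not affect which classes are valid in the cube of a copy. Moreover, a box that meets three of the cubes contains the middle one. This is impossible for a cell, which would then meet all $t+1$ discs of that copy.

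Each cell is thus counted for at most two copies, and the space is $\Omega(n\max\{1,\rho^{-b}\})$. The best gadget of Lemma 7 gives $\Omega(n\Phi)$, since the terms of Φ excluded in part (ii) are $O(1)$. ◀

## 4 Upper-Bound Construction

The diagram of Theorem 2 is also obtained in two steps.

- *The Build step* (Section 4.1) divides $U$ into resolved cells and cubes that are separated from $K$.
- *The Refine step* (Section 4.2) subdivides each separated cube and selects representatives.

Both steps use only the critical points. An ε-ANN in $K$ need not have a valid class, so we rely on the following condition.

▶ **Lemma 8.** *Let $p\in K$, and let a path in $U$ join $q$ to a point that has $p$ as an exact nearest neighbor in $K$. If $p$ is an ε-ANN in $K$ of every point on the path, then $l(p)$ is valid at $q$.*

**Proof.** Extend the path by a segment to $p$, along which $p$ remains nearest in $K$. The set where $l(p)$ is valid is closed and contains $p$. Suppose that it omits $q$, and let $y$ be its first point on the path.

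Since $P$ is finite, some $x\in P$ is an exact nearest neighbor of a sequence of earlier path points $y_i\to y$. As $l(p)$ is invalid at $y_i$, we have $l(x)\ne l(p)$. The point $x$ is also an exact nearest neighbor of $y$, where both classes are valid. Hence $x\in K$, and $\mathsf d(y_i,K)=\mathsf d(y_i,P)$. But then $p$ is an ε-ANN of $y_i$ in $P$, a contradiction. ◀

### 4.1 The Build Step

A quadtree cube $Q$ is *separated* if $(1+\sqrt d)\,s_Q\le\mathsf d(q,K)\le5d\,s_Q$ for all $q\in Q$. Note that $\kappa\ge2$, because a segment between points of different classes meets $\mathcal B$.

▶ **Lemma 9.** *$U$ can be subdivided into $O(\kappa\log\frac1\varepsilon)$ cells, each a quadtree cube or a difference of two nested quadtree cubes. Every cell is either a separated cube, or can be resolved by a point of $K$.*

**Proof.** Starting from $U$, process a cube $Q$ as follows. Let $X=K\cap B(c_Q,10d\,s_Q)$ and $\delta=\operatorname{diam}X$.

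1. If $\mathsf d(c_Q,K)>2d\,s_Q$, output $Q$.
2. Otherwise, if $\delta\ge\varepsilon s_Q/8$, call $Q$ *active* and process its children.
3. Otherwise, fix $p\in X$. If $\delta=0$, output $Q$. If $\delta>0$, let $s$ be the power of two in $[4\delta/\varepsilon,8\delta/\varepsilon)$, so that $s<s_Q$. Process the at most $2^d$ quadtree subcubes of $Q$ of side $s$ that meet the open ball of radius $2\delta/\varepsilon$ about $p$. Their compressed quadtree divides the rest of $Q$ into $O(1)$ cubes and differences of nested cubes. Output these.

By Lemma 5 there are $O(\kappa\log\frac1\varepsilon)$ active cubes. Each subcube processed in case 3 is active, since its center is within $ds$ of $p$ and within $10ds$ of all of $X$, and $\delta>\varepsilon s/8$. Every processed cube is thus $U$, an active cube, or a child of an active cube. This proves the size bound.

A cube output in case 1 is a child of an active cube. Hence $2d\,s_Q<\mathsf d(c_Q,K)\le(4d+\sqrt d/2)\,s_Q$, and the cube is separated.

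Let $q$ lie in a cell output in case 3. Its nearest neighbors in $K$ belong to $X$, and $\mathsf d(q,K)\ge2\delta/\varepsilon-\delta\ge\delta/\varepsilon$. So every point of $X$ is an ε-ANN of $q$ in $K$. The cell is path-connected because $d\ge2$. By Lemma 8, it is resolved by a nearest neighbor in $K$ of any one of its points. ◀

### 4.2 The Refine Step

Fix a separated cube $Q$, and rescale so that $s_Q=1$. Among the points that are nearest in $K$ to some point of $Q$, let $S=S_Q$ be a maximal $\frac\varepsilon{12d}$-separated subset. For all $q\in Q$ and $p\in S$,
$$1\le|q-p|\le6d\qquad\text{and}\qquad\mathsf d(q,S)^2\le\mathsf d(q,K)^2+\varepsilon.$$
We say that $R\subseteq S$ *serves* $q\in Q$ if $\mathsf d(q,R)^2\le\mathsf d(q,S)^2+\varepsilon$.

▶ **Lemma 10.** *If $R$ serves $q$, then every point $p$ of $R$ nearest to $q$ has a class that is valid at $q$.*

**Proof.** The function $x\mapsto|x-p|^2-\mathsf d(x,K)^2$ is a maximum of affine functions, so it is convex. It is at most $2\varepsilon$ at $q$, and it vanishes at some $q_0\in Q$ by the choice of $S$. It is therefore at most $2\varepsilon$ on the segment $qq_0$. Since $\mathsf d(x,K)\ge1$ on $Q$, the point $p$ is an ε-ANN in $K$ along this segment, and Lemma 8 applies. ◀

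Let $V_p$ be the closed Voronoi cell of $p$ with respect to $S$. For $0<\lambda\le1$, let
$$V_p^\lambda=(1-\lambda)V_p+\lambda p\ \subseteq\ V_p$$
be its contraction toward $p$. Put $M=16d$, and fix a side length $r\le1$. We say that $V_p$ is **$(a,\lambda)$-wide** at $q\in V_p\cap Q$ if $V_p^\lambda\cap B(q,Mr)$ contains an $a$-disc of radius $r/M$.

▶ **Lemma 11.** *Let $w\subseteq Q$ be a quadtree cube of side $r$, and let $1\le a\le d$ and $0<\lambda\le1$. There is a set $N(w,a,\lambda)\subseteq S$ of size*
$$O\Big(1+\Big(\frac{r^2}{\lambda\varepsilon}\Big)^{(d-a)/2}\Big)$$
*that serves every $q\in w$ at which some Voronoi cell containing $q$ is $(a,\lambda)$-wide.*

**Proof.** Let $h=r/(2^dM\sqrt d)$. Let Γ consist of the points of $B(c_w,(M+d)r)$ that have at least $a$ coordinates in $h\mathbb Z$. It is a union of $O(1)$ pieces of $(d-a)$-flats, each of diameter $O(r)$. Take a maximal σ-separated subset of Γ, where $\sigma=\frac12\sqrt{\lambda\varepsilon}$. Let $N(w,a,\lambda)$ consist of one nearest neighbor in $S$ for each of these sample points. The size bound follows by packing.

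Let $V_p$ be $(a,\lambda)$-wide at $q$, with disc $E$. We claim that the disc $(q+E)/2$ meets Γ. Write an orthonormal basis of its direction as a $d\times a$ matrix. By the Cauchy–Binet formula, some $a\times a$ submatrix has determinant at least $2^{-d}$ in absolute value. Its singular values are at most $1$, so each is at least $2^{-d}$. The projection of $(q+E)/2$ onto these $a$ coordinates thus contains a ball of radius $r/(2^{d+1}M)\ge h\sqrt a/2$, and hence a point of $h\mathbb Z^a$. This proves the claim.

Take $e\in E$ with $y=(q+e)/2\in\Gamma$. Let $y'$ be a sample point within σ of $y$, and let $p'$ be its chosen neighbor. The function
$$f(x)=|x-p'|^2-|x-p|^2$$
is affine and nonnegative on $V_p$, and $f(p)=|p-p'|^2$. Since $e\in V_p^\lambda$, we get $f(e)\ge\lambda|p-p'|^2$. Since $f(y')\le0$ and $|\nabla f|=2|p-p'|$, we get $f(y)\le2\sigma|p-p'|$. Therefore
$$f(q)=2f(y)-f(e)\le4\sigma|p-p'|-\lambda|p-p'|^2\le4\sigma^2/\lambda=\varepsilon.\qquad◀$$

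**Procedure to Select Representatives.** For a quadtree cube $w\subseteq Q$ of side $r$, we define a sampled set $N_w$ and a set of exceptions $E_w$. Recall that $\rho_1\ge\dots\ge\rho_{d-1}$.

1. If $r\le\rho_{d-1}$, let $N_w=N(w,1,r/2)$ and $E_w=\varnothing$.
2. Otherwise, let $j\ge1$ be the smallest index with $\rho_j<r$, and put
$$a=d-j,\qquad\lambda=\min\{1,\ r^2/\rho_j\}\in[r,1].$$
Let $N_w$ consist of $N(w,a+1,r/2)$ and, if $\lambda<1$, also of $N(w,a,\lambda)$. Call $q\in V_p\cap Q$ *exceptional for $p$* if $V_p$ is neither $(a+1,r/2)$-wide nor $(a,\lambda)$-wide at $q$. Let $E_w$ be the set of all $p\in S$ that have an exceptional query in $w$.

If $|S|\le t$, we keep $Q$ as one cell with $R_Q=S$. Otherwise, starting from $Q$, we split every cube $w$ with $|E_w|>t$. Each leaf $w$ stores $R_w=N_w\cup E_w$.

To check this procedure we need one more notion. A closed convex set $V$ is **$b$-thin** at $x\in V$, at scale σ, if $V\cap B(x,\sigma)$ contains no $(b+1)$-disc of radius $\sigma/(8d)$. For $q\in V_p\cap Q$, the following holds:

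> $(*)$ If $V_p$ is not $b$-thin at $q$ at scale $r$, then it is $(b+1,r/2)$-wide at $q$.

Indeed, the contraction that maps $V_p$ to $V_p^{r/2}$ has ratio at least $\frac12$, and it moves the points of $B(q,r)$ by at most $(6d+1)r/2$.

▶ **Lemma 12.** *For every leaf $w$, the set $R_w$ has size $O(t)$ and serves every $q\in w$.*

**Proof.** This is immediate if $|S|\le t$. Otherwise $|E_w|\le t$ at a leaf, and we consider the two cases.

In case 1, $|N_w|=O(1+(r/\varepsilon)^{(d-1)/2})=O(t)$. If $q\in V_p$, then $V_p$ contains the segment $qp$, whose length is at least $1\ge r$. So $V_p$ is not $0$-thin at $q$, and $N_w$ serves $q$ by $(*)$.

In case 2, the first sampled set has size $O(1+(r/\varepsilon)^{(j-1)/2})$. This is $O(t)$, because $j=1$ or $r\le\rho_{j-1}$. The second, if present, has size $O(1+(\rho_j/\varepsilon)^{j/2})=O(t)$. It is not needed when $\lambda=1$, since $V_p^1=\{p\}$ contains no disc. Hence a query $q\in w\cap V_p$ is served by $N_w$ unless it is exceptional for $p$. In that case $p\in E_w$. ◀

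## 5 Diagram-size Analysis

### 5.1 Counting Exceptions

A convex set cannot be thin in many places. We need this fact for a whole nested family of convex sets, with a bound that does not depend on the size of the family.

▶ **Lemma 13.** *Let $0\le b\le d-1$ and $0<r\le1$, and let $X$ be an $r$-separated subset of a ball of radius $6d$. Let $(C_x)_{x\in X}$ be closed convex sets that are totally ordered by inclusion. If each $C_x$ contains $x$ and is $b$-thin at $x$ at some scale $0<\sigma_x\le r$, then $|X|=O(r^{-b})$.*

**Proof.** Apply John's theorem to $C_x\cap B(x,\sigma_x)$. All but the $b$ largest semiaxes of the ellipsoid are shorter than $\sigma_x/(8d)$, so this set lies within $\sigma_x/8$ of a $b$-flat. It thus lies within $\sigma_x/4$ of the parallel flat $x+L_x$, where $L_x$ is a linear subspace. By convexity,
$$\mathsf d(z-x,L_x)\le|z-x|/4\qquad\text{for all }z\in C_x\text{ with }|z-x|\ge\sigma_x.$$

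The $b$-dimensional subspaces form a compact space. We can therefore divide $X$ into $O(1)$ groups, each with a subspace $L$ such that the orthogonal projections onto $L$ and $L_x$ differ by at most $\frac14$ in operator norm for all members $x$.

Take distinct $x,z$ in one group. Because the sets are nested, we may assume that $z\in C_x$. Then $\mathsf d(z-x,L)\le|z-x|/2$, so the projections of $x$ and $z$ onto $L$ are at least $r/2$ apart. Packing in $L$ bounds the size of the group by $O(r^{-b})$. ◀

▶ **Lemma 14.** *For every side length $r$, each $p\in S$ belongs to $E_w$ for $O(\Phi)$ cubes $w$ of side $r$.*

**Proof.** Only case 2 of the procedure matters. Let $X$ be a maximal $2r$-separated set of exceptional queries for $p$. The number of cubes in question is $O(|X|)$. We first show that
$$|X|=O(\lambda r^{-a}).\tag{1}$$

By $(*)$, $V_p$ is $a$-thin at scale $r$ at every point of $X$. By Lemma 13, the points of $X$ where it is also $(a-1)$-thin number $O(r^{1-a})$, which is $O(\lambda r^{-a})$ because $\lambda\ge r$. Let $X'$ be the set of remaining points.

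For integers $0\le i\le1/(2\lambda)$, let $g_i$ be the $i$-th iterate of the contraction $x\mapsto(1-\lambda)x+\lambda p$. Its ratio is at least $1-i\lambda\ge\frac12$. We claim that the points $g_i(q)$, over all pairs $(i,q)$ with $q\in X'$, are pairwise at least $r$ apart.

This is clear for equal indices. Suppose that $i<i'$ and $|g_i(q)-g_{i'}(q')|<r$. Then $|q-g_{i'-i}(q')|<2r$. Since $q'\in X'$, the set $V_p\cap B(q',r)$ contains an $a$-disc of radius $r/(8d)$. Its image under $g_{i'-i}$ has radius at least $r/M$ and lies in $V_p^\lambda\cap B(q,3r)$. So $V_p$ is $(a,\lambda)$-wide at $q$, although $q$ is exceptional. This contradiction proves the claim.

The sets $g_i(V_p)$ are nested, and $g_i(V_p)$ is $a$-thin at $g_i(q)$ at a scale at most $r$. All the points $g_i(q)$ lie in $B(p,6d)$. There are at least $1/(2\lambda)$ indices, so Lemma 13 gives $|X'|/(2\lambda)=O(r^{-a})$. This proves (1).

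Finally, if $a\ge2$, then $r>\rho_j$ gives
$$\lambda r^{-a}\le r^{2-a}/\rho_j\le\rho_j^{1-a}=\rho_j^{-(d-1-j)}\le\Phi.$$
If $a=1$, then $\lambda/r=\min\{1/r,\ r/\rho_{d-1}\}\le\rho_{d-1}^{-1/2}\le\Phi$. ◀

### 5.2 Total Space

**Proof of Theorem 2.** Lemmas 9, 10 and 12 show that the construction is an $O(t)$-diagram.

Consider a separated cube $Q$ with $|S_Q|>t$. By Lemma 14, $O(|S_Q|\Phi/t)$ of its subcubes of each size are split. Only relative sizes $r>\rho_{d-1}\ge\Phi^{-2}$ are ever split, and there are $O(\log(2\Phi))$ such sizes. Each leaf stores $O(t)$ points, so the space within $Q$ is $O(|S_Q|\,\Phi\log(2\Phi))$. The same bound is trivial when $|S_Q|\le t$.

Lemmas 5 and 9 give $\sum_Q|S_Q|=O(\kappa\log\frac1\varepsilon)$, and the other cells of Lemma 9 add $O(\kappa\log\frac1\varepsilon)$. This proves the space bound. A query locates its cell in $O(\log\frac\kappa\varepsilon)$ time, follows a pointer to the list of that cell, and scans it in $O(t)$ time. ◀

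## 6 Resolved-Diagram Analysis

This section proves the two halves of Theorem 4.

### 6.1 Two Collinear Examples

Let $u=(1,\dots,1)/\sqrt d$. The *height* of $x$ is $\langle x,u\rangle$, and its *offset* is its distance from the line $\mathbb Ru$. As before, $U$ may be any sufficiently large cube.

▶ **Lemma 15.** *Let $D>0$ and $0<\rho\le1$. Suppose that only blue is valid at the points of height $-\rho D$ and offset at most $4D$. Let red be valid throughout a box that contains two points $x,x'$, each with height in $[0,\rho D]$ and offset at most $D$. Then $|x-x'|<4\sqrt d\,\rho D$.*

**Proof.** The box contains the coordinatewise minimum of $x$ and $x'$, whose height is at most $\rho D-|x-x'|/(2\sqrt d)$. If the conclusion fails, this height is at most $-\rho D$. The segment from $x$ to that corner then contains a point of height $-\rho D$. Its offset is at most $D+|x-x'|\le4D$, so red is invalid there. ◀

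**Proof of the lower bound in Theorem 4.** We may again assume that cells are boxes. It suffices to give one example for each term.

*Two border points.* Let $\rho=7\sqrt\varepsilon$. For $1\le i\le n/2$, place a red point at $4^i\rho u$ and a blue point at $-4^i\rho u$. The Voronoi cells are parallel slabs, so only the two innermost points are border points. For each $D=4^i$, the gap test applies with $H=16D^2$ and gap at least $49\varepsilon D^2$. It shows that, at offsets up to $4D$, only red is valid at height $\rho D$ and only blue at height $-\rho D$.

Let $A_i$ be the set of points with height $4^i\rho$ and offset in $[4^i/2,4^i]$. Every cell that meets $A_i$ is red. For $i<i'$, the distance between $A_i$ and $A_{i'}$ is at least $4^{i'}/4$. Assume that ε is so small that $\rho\le1/(16\sqrt d)$. By Lemma 15, a cell meets at most one set $A_i$, and it does so in a set of diameter $O(4^i\rho)$. Comparing $(d-1)$-dimensional volumes, each $A_i$ needs $\Omega(\rho^{1-d})$ cells. The total is $\Omega(n/\varepsilon^{(d-1)/2})$.

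*Many border points.* Following the two-point example of [3], place a red point at $u$ and a blue point at $-u$. Let $\rho=13\varepsilon\le1$ and $D=1$. The gap test applies at heights $\pm\rho$ and offsets up to $4$, with $H=17$ and gap $52\varepsilon$. By Lemma 15, the disc of height ρ and offset at most $1$ needs $\Omega(\varepsilon^{1-d})$ cells. Place $\lfloor k/2\rfloor$ copies as in Section 3.2. No resolved cell contains an entire copy, so each cell is counted at most twice. The total is $\Omega(k/\varepsilon^{d-1})$. ◀

### 6.2 A Matching Subdivision

We use two facts about the decision boundary. On a connected set that avoids $\mathcal B$, all exact nearest neighbors have the same class. Also, the exact nearest neighbors of a point of $\mathcal B$ belong to $K_0$, and they belong to $K$ if the point lies in $U$.

**Proof of the upper bound in Theorem 4.** Start from Lemma 9. A separated cube that avoids $\mathcal B$ can be resolved. Let $Q$ be a separated cube that meets $\mathcal B$, rescaled so that $s_Q=1$. At a point of $\mathcal B\cap Q$ the distances to $P$ and $K$ agree, so $\mathsf d(q,P)\ge1$ throughout $Q$.

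Among the exact nearest neighbors of points of $\mathcal B\cap Q$, let $T_Q\subseteq K_0$ be a maximal $\frac\varepsilon{12d}$-separated subset. Its points are within $6d$ of every point of $Q$. The closed convex sets
$$H_p=\{x:|x-p|^2-\mathsf d(x,P)^2\le\varepsilon\},\qquad p\in T_Q,$$
cover $\mathcal B\cap Q$, and $l(p)$ is valid on $H_p\cap Q$.

Given a threshold $r_0<1$, recursively split every subcube whose side exceeds $r_0$ and that meets the boundary of some $H_p$. The boundary of a convex set meets $O(r^{1-d})$ subcubes of side $r$, so there are $O(|T_Q|\,r_0^{1-d})$ leaves. A leaf that avoids $\mathcal B$, or lies inside some $H_p$, can be resolved. Every other leaf $w$ meets some $H_p$ and has side at most $r_0$. To choose $r_0$ and resolve these leaves, let δ be the diameter of $X=K_0\cap B(c_Q,20d)$.

*Case 1: $\delta\ge\varepsilon/(30d)$.* Take $r_0=\varepsilon/(4\sqrt d)$. If $w$ meets $H_p$, every $q\in w$ satisfies
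$$|q-p|\le\mathsf d(q,P)+\varepsilon/2+2\sqrt d\,r_0\le(1+\varepsilon)\,\mathsf d(q,P),$$
so $p$ resolves $w$. Apply Lemma 5 to $K_0$, once to count the cubes $Q$ of this case and once with the sets $T_Q$. It gives $\sum|T_Q|=O(k\log\frac1\varepsilon)$ over these cubes. They contribute $O(k\,\varepsilon^{1-d}\log\frac1\varepsilon)$ cells.

*Case 2: $\delta<\varepsilon/(30d)$.* Now $T_Q$ is a single point, which we take as the origin. Take $r_0=\sqrt{\varepsilon/d}$. Let $z$ be the center of $w$, and let $p^*$ be a point of $K_0$ nearest to $2z$. We claim that $p^*$ resolves $w$.

Fix $q\in w$. Every point $y$ on the segment from $q$ to $2z$ satisfies $|y|\le12d$ and $|y-c_Q|\le7d$. Its nearest points in $K_0$ therefore lie in $X$. In particular $p^*\in X$, and
$$\mathsf d(y,K_0)^2\ge|y|^2-24d\,\delta>|y|^2-\varepsilon.\tag{2}$$
Let $x$ be an exact nearest neighbor of $q$ in $P$, and consider the affine function $f(y)=|y|^2-|y-x|^2$.

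If $f(q)\le\varepsilon$, then $|q-p^*|^2\le|q|^2+13d\,\delta\le\mathsf d(q,P)^2+2\varepsilon$. So $p^*$ is an ε-ANN of $q$.

If $f(q)>\varepsilon$, then $4|z-q|^2\le\varepsilon$ gives
$$f(2z)=2f(q)+|x|^2+4\langle x,z-q\rangle\ge2f(q)-4|z-q|^2>\varepsilon.$$
Thus $f>\varepsilon$ on the whole segment from $q$ to $2z$. By (2), each point of the segment is strictly closer to $x$ than to $K_0$, so the segment avoids $\mathcal B$. Continue along the segment from $2z$ to $p^*$. Beyond $2z$, the point $p^*$ is the unique nearest point of $K_0$, so this segment avoids $\mathcal B$ as well. Hence $l(x)=l(p^*)$, which proves the claim.

Each of the $O(\kappa\log\frac1\varepsilon)$ cubes of Case 2 contributes $O(\varepsilon^{-(d-1)/2})$ cells. This completes the proof of Theorem 4. ◀

## A Proof Details

**Proof of Lemma 5.** Order $X$ by farthest-point traversal [12]. Let $\delta(x)$ be the distance from $x$ to the earlier points, with $\delta=\infty$ for the first point. For each $\sigma>0$, the set $\{x:\delta(x)\ge\sigma\}$ is σ-separated, and every point of $X$ is at distance less than σ from it.

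Given $Q$, take $\sigma=c_1\varepsilon s_Q/2$, and map each point of $X_Q$ to a nearest point of this set. The map is injective because $X_Q$ is $2\sigma$-separated. Its image lies in $B(c_Q,c_3s_Q)$, where $c_3=c_1+c_2$. At most one image point has $\delta(x)>2c_3s_Q$. Charge one unit to each of the others.

A point $x$ is charged by $Q$ only if
$$\frac{\delta(x)}{2c_3}\le s_Q\le\frac{2\delta(x)}{c_1\varepsilon}\qquad\text{and}\qquad|x-c_Q|\le c_3s_Q.$$
The first condition allows $O(\log\frac1\varepsilon)$ side lengths, and the second allows $O(1)$ cubes of each side length. Summing over $x\in X$ proves the lemma. ◀
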